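# Exact minimax rates in the functional linear model when a linear noise scale crosses zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the error in a functional linear model is multiplied by $1+\langle X,\theta\rangle$. For a Gaussian predictor and nonzero $\theta$, this factor vanishes on a hyperplane. We determine how much can be gained from this, and what it costs not to know the hyperplane. Let the covariance eigenvalues have order $j^{-a}$, and let the coefficients of the slope and of $\theta$ be $O(j^{-b})$ and $O(j^{-b'})$, with $b>(a+1)/2$ and $\theta$ bounded away from zero. The error has an unknown Lipschitz density, positive at its median zero. Assume that the covariance is known or that $b\le(3a+1)/2$. With $s=a+2b-1$, the minimax rate in probability for squared prediction error is $n^{-2s/(s+2)}$ if $b'\ge b$, and $(\log n/n)^{2s/(s+2)}$ if $b'<b$. Both rates are faster than $1/n$. Given the class parameters, they are attained by one pass of gradient steps started at the smoothed least absolute deviation estimator. That estimator, with principal components from a separate sample, is itself polynomially slower. At any fixed confidence level, our method also removes all logarithmic factors from the bounds of Baby, Das, Nagaraj and Netrapalli for Gaussian regression with rank-one noise.

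**Mathematics Subject Classification (2020).** 62R10, 62C20, 62G20

**Keywords.** Functional linear model, heteroscedasticity, minimax rate, modal regression, smoothed least absolute deviation

## 1. Introduction

The functional linear model (FLM) predicts a scalar response from a random curve. Its theory commonly takes covariance eigenvalues of order $j^{-a}$ and slope coefficients of order at most $j^{-b}$ [2, 3]. With $s=a+2b-1$, the benchmark for the mean squared prediction error (MSPE) is $n^{-s/(s+1)}$; see [4], and [5] for quantile regression. He, Yu, Shi and Xuan [1] brought convolution smoothing [6, 7] to this model through their smoothed least absolute deviation (SLAD) estimator.

The theory in [1] assumes that the error is independent of the predictor. Its simulation case (B), however, multiplies the error by $1+0.37\langle X,\beta\rangle$, a functional version of the linear scale model of [8]. Because $X$ is Gaussian, this factor changes sign, and observations near its zero set are almost noiseless. What is the best possible rate in such a model, and must the zero set be located to achieve it?

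We answer both questions for a general scale $1+\langle X,\theta\rangle$, where $\theta$ has coefficients $O(j^{-b'})$. Conditions 2.1–2.4 require a Gaussian predictor, a nondegenerate $\theta$, a Lipschitz error density, $b>(a+1)/2$, and either a known covariance or $b\le(3a+1)/2$. Under them we prove the following.

| Setting | Order of the worst-case MSPE |
|---|---|
| Best estimator, $\theta$ known or $b'\ge b$ | $n^{-2s/(s+2)}$ |
| Best estimator, $\theta$ unknown and $b'<b$ | $(\log n/n)^{2s/(s+2)}$ |
| Sample-split SLAD, any fixed cutoff up to $n$ and bandwidth up to 1 | at least $(n\log^2n)^{-s/(s+1)}$ |

Thus an unknown scale is free when it is as smooth as the slope. Otherwise it costs exactly a factor $\log n$ in sample size, however rough it is, and an optimal estimator never estimates it.

Fast rates caused by singular densities are classical [9], and [10] studies a scalar mean with observed variances that accumulate at zero. The closest work is that of Baby, Das, Nagaraj and Netrapalli [11]. For isotropic Gaussian covariates in $\mathbb R^d$, Gaussian errors and a homogeneous linear scale, they obtain the rate $1/n+d^2/n^2$, with polylogarithmic losses in both bounds. Compton and Schramm [12] use clipped absolute deviation gradients at several scales, and prove Hellinger modulus bounds, for errors independent of the covariates. Their upper bounds also lose logarithms. Results of that precision cannot separate the first two rows of the table.

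Our contributions are (i) an analysis without logarithmic loss, for an unknown and possibly asymmetric error law with no moments; (ii) a lower bound showing that the remaining logarithm is necessary; and (iii) the sharp rate in the model of [11]. The alternation between slope and scale follows [11]. The kernel criterion comes from modal regression [13], and the use of shrinking bands with fresh batches from margin-based learning [14].

Section 2 constructs the estimator and proves the rates. Section 3 summarizes the algorithm. Section 4 treats the design of [1] and the model of [11]. Section 5 concludes.

## 2. Methodology and main conclusions

### 2.1. Methodology

We observe $n$ independent copies of $(X,Y)$, where $X\in L^2[0,1]$ and

$$Y=\langle X,\beta\rangle+\sigma\epsilon,\qquad \sigma=1+\langle X,\theta\rangle. \tag{2.1}$$

Let $\Sigma$ be the covariance operator of $X$, and put $\|u\|_\Sigma^2=\langle u,\Sigma u\rangle$. The MSPE of $\hat\beta$ is $\|\hat\beta-\beta\|_\Sigma^2$.

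The estimator has two versions. If $\theta$ is known or $b'\ge b$, set $q=2$ and $\ell=1$. Otherwise set $q=1$ and $\ell=\log n$. Define

$$m=\lceil(n/\ell)^{2/(s+2)}\rceil,\qquad r=m\ell/n .$$

Then $r^2\asymp m^{-s}\asymp(\ell/n)^{2s/(s+2)}$. Split the sample into four parts of size $\lfloor n/4\rfloor$, and write $\operatorname{avg}$ for an average over the part or batch in use.

*Principal components.* On the first part, let $\hat\Sigma=\operatorname{avg}X_i\otimes X_i$, or take $\hat\Sigma=\Sigma$ if it is known. From its ordered eigenpairs form

$$\mathcal V=\operatorname{span}(\hat\phi_1,\dots,\hat\phi_m),\qquad M=\sum_{j\le m}\hat\lambda_j^{-1}\hat\phi_j\otimes\hat\phi_j .$$

*Initial slope.* The SLAD loss is $L_h(y)=\int|y-hv|K(v)\,dv$. On the second part, let $\hat\beta_0$ minimize $\operatorname{avg}L_h(Y_i-\langle X_i,u\rangle)$ over $u\in\mathcal V$, with Gaussian $K$ and $h=n^{-1/4}$.

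*Initial scale.* This step is needed only if $q=2$ and $\theta$ is unknown. On the third part, put $R_i=Y_i-\langle X_i,\hat\beta_0\rangle$, $T(y)=e^{-y^2/2}$, and

$$\hat t=\operatorname{avg}T(R_i)MX_i,\qquad 
\hat\theta_0=\frac{\hat t}{\operatorname{avg}\{(1-R_i^2-\langle X_i,\hat t\rangle^2/\|\hat t\|_{\hat\Sigma}^2)\,T(R_i)\}}. \tag{2.2}$$

*Refinement.* Fix constants $\rho,\gamma,h_0,\Lambda$, chosen below. Let $h_j=(1-\gamma)^jh_0$, and let $J$ be the first index with $h_J\le\Lambda r$. Step $j<J$ uses a fresh batch of size

$$n_j=\big\lfloor(\gamma n/8)\sqrt{\Lambda r/h_j}\big\rfloor .$$

These sizes sum to at most $n/4$. Let $\psi(w)=we^{-|w|^2/2}$ on $\mathbb R^q$. Let $W_i$ consist of the first $q$ coordinates of $(Y_i-\langle X_i,\hat\beta_j\rangle,\ 1+\langle X_i,\hat\theta_j\rangle)$. Update

$$\hat\beta_{j+1}=\hat\beta_j+\rho\operatorname{avg}\psi_1(W_i/h_j)MX_i,\qquad
\hat\theta_{j+1}=\hat\theta_j-\rho\operatorname{avg}\psi_2(W_i/h_j)MX_i . \tag{2.3}$$

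The second update is omitted if $q=1$. If $\theta$ is known, keep $\hat\theta_j=\theta$. The estimator is $\hat\beta_J$.

For $q=1$, (2.3) is gradient ascent on $\operatorname{avg}L_h''(W_i)$, the curvature of the SLAD criterion. For $q=2$, it seeks the pole at the origin of the joint density of $(\sigma\epsilon,\sigma)$.

### 2.2. Main conclusions

Fix $a>1$, $b>(a+1)/2$, $b'>1/2$ and $c_0\ge3$.

**Condition 2.1.** $X$ is centered Gaussian. Its covariance has a complete orthonormal eigenbasis $(\phi_j)$, with ordered eigenvalues $c_0^{-1}j^{-a}\le\lambda_j\le c_0j^{-a}$.

**Condition 2.2.** $|\langle\beta,\phi_j\rangle|\le c_0j^{-b}$, $|\langle\theta,\phi_j\rangle|\le c_0j^{-b'}$, and $\|\theta\|_\Sigma\ge1/c_0$.

**Condition 2.3.** $\epsilon$ is independent of $X$ and has median zero. Its density $f$ is $c_0$-Lipschitz, and $f(0)\ge1/c_0$.

**Condition 2.4.** Either $\Sigma$ is known or $b\le(3a+1)/2$.

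**Remark 2.1.** No eigenvalue gaps or error moments are assumed. Condition 2.3 makes $f$ bounded, and bounded below on a fixed interval around zero. Since $s>2a>2$, we have $r^2=o(1/n)$ and $m^2/n\to0$.

Let $\mathcal P$ be the class defined by Conditions 2.1–2.3. The constants $c,C$ depend only on $a,b,b',c_0$. The symbols $o_p,O_p$ and the phrase "with high probability" are uniform over $\mathcal P$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $G$ for a standard normal variable.

**Lemma 2.2.** *Let $\xi_1,\dots,\xi_N$ be independent copies of a Hilbert space valued $\xi$. Suppose that $\mathrm E\langle\xi,w\rangle^2\le v|w|^2$ for all $w$, $\mathrm E|\xi|^2\le Dv$, and $\mathrm E|\xi|^4\le DNv^2$. Then for $x\ge2$,*

$$\mathrm P\big(|\bar\xi-\mathrm E\xi|^2>xDv/N\big)\le 72/(x^2D).$$

*Proof.* The squared norm has mean at most $Dv/N$. Expanding it shows that its variance is at most

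$$N^{-3}\mathrm E|\xi-\mathrm E\xi|^4+2N^{-2}\operatorname{tr}\{\operatorname{Cov}(\xi)^2\}\le18Dv^2/N^2.$$

Apply Chebyshev's inequality. □

The target rate is faster than the rate at which eigenfunctions can be estimated. We therefore bound the approximation error of $\mathcal V$ directly, using the regularized normalization of [15].

**Lemma 2.3.** *Assume Conditions 2.1–2.4, and let $Q$ be the $L^2$ projector onto $\mathcal V^\perp$. Uniformly over $u\in\mathcal V$, $\|u\|_\Sigma=(1+o_p(1))\|u\|_{\hat\Sigma}$. With high probability, $\|u\|^2\le Cm^a\|u\|_\Sigma^2$ on $\mathcal V$, and*

$$\|Q\beta\|^2\le Cm^{1-2b},\qquad\|Q\beta\|_\Sigma^2\le Cm^{-s}.$$

*The last two bounds also hold for $\theta$ if $b'\ge b$.*

*Proof.* The case $\hat\Sigma=\Sigma$ is immediate. Otherwise put $\mu=m^{-a}$, $\Sigma_\mu=\Sigma+\mu I$ and $F=\hat\Sigma-\Sigma$. Since $\operatorname{tr}(\Sigma\Sigma_\mu^{-1})\le Cm$,

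$$\mathrm E\|\Sigma_\mu^{-1/2}F\Sigma_\mu^{-1/2}\|_{\rm HS}^2\le Cm^2/n\to0 .$$

So $\hat\Sigma+\mu I$ lies between $(1\pm o_p(1))\Sigma_\mu$. With high probability, therefore, $\hat\lambda_m\ge c\mu$, $\hat\lambda_{m+1}\le C_1\mu$ and $\|\Sigma_\mu^{1/2}Q\|^2\le C\mu$. The claims about $u\in\mathcal V$ follow.

Choose $k=\lfloor cm\rfloor$ with $\lambda_k\ge2C_1\mu$, and let $u$ be the projection of $\beta$ on $\phi_1,\dots,\phi_k$. The identity $u=\hat\Sigma\Sigma^{-1}u-F\Sigma^{-1}u$ gives

$$\|Qu\|\le C_1\mu\|Q\Sigma^{-1}u\|+C\mu^{1/2}\|\Sigma_\mu^{-1/2}F\Sigma^{-1}u\|.$$

Iterating, with $w_p=\Sigma^{-p-1}u$, we obtain

$$\|Qu\|\le C\mu^{1/2}\sum_{p\ge0}(C_1\mu)^p\|\Sigma_\mu^{-1/2}Fw_p\|.$$

Apply Lemma 2.2 to $\xi=\Sigma_\mu^{-1/2}X\langle X,w_p\rangle$, with $v=3\|w_p\|_\Sigma^2$, $D=Cm$ and $x=2^{p+1}$. Outside an event of probability $C/m$, for all $p$,

$$\|\Sigma_\mu^{-1/2}Fw_p\|\le C2^{p/2}\sqrt{m/n}\,\|w_p\|_\Sigma .$$

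Moreover $(C_1\mu)^p\|w_p\|_\Sigma\le2^{-p}\|\Sigma^{-1/2}u\|\le C2^{-p}$, because $2b-a>1$. Hence

$$\|Q\beta\|^2\le C(m^{1-a}/n+m^{1-2b}).$$

Condition 2.4 gives $2b-a\le(s+2)/2$, so $m^{2b-a}\le Cn$ and the second term dominates. Finally, $\|Q\beta\|_\Sigma^2\le C\mu\|Q\beta\|^2$. The same argument applies to $\theta$. □

Condition now on the first part of the sample. The span of $\mathcal V,\beta,\theta$ has dimension $d\le m+2$. Identify it, under $\|\cdot\|_\Sigma$, with $\mathbb R^d$. Then $\langle X,u\rangle=u^\top Z$ with $Z\sim N(0,I_d)$. Let $\Pi$ be the projector onto $\mathcal V$ in these coordinates. By Lemma 2.3, $MX$ becomes $MZ$ for a symmetric matrix $M$ with range $\mathcal V$ and $\|M-\Pi\|_{\rm op}=o_p(1)$. Put $\tau=|\theta|\in[c,C]$ and $e=\theta/\tau$.

**Lemma 2.4.** *Under Conditions 2.1–2.4, $|\hat\beta_0-\beta|=o_p(1)$. If $b'\ge b$, then also $|\hat\theta_0-\theta|=o_p(1)$.*

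*Proof.* Given $Z$, the variable $\sigma\epsilon$ has median zero. For some $c>0$, the event $\{1/2\le\sigma\le3/2,\ |u^\top Z|\ge c|u|\}$ has probability at least $c$. Consequently

$$c\min(|u|^2,|u|)\le\mathrm E(|\sigma\epsilon+u^\top Z|-|\sigma\epsilon|)\le|u|.$$

Also $|L_h(y)-|y||\le h$. By symmetrization and contraction [16], increments of the absolute deviation criterion on the unit ball of $\mathcal V$ about $\Pi\beta$ differ from their means by $O_p(\sqrt{m/n})$, uniformly. Fix $\varepsilon\in(0,1)$. On the sphere of radius $\varepsilon$ about $\Pi\beta$, the SLAD criterion exceeds its central value by at least $c\varepsilon^2-o_p(1)$. Convexity proves the first claim.

For the second, let $R=\sigma\epsilon$ and $G=e^\top Z$. Then $\mathrm E\,T(R)Z=\alpha_1e$, where

$$\alpha_1=\mathrm E\big[G\,1_{G>0}\{T((1+\tau G)\epsilon)-T((1-\tau G)\epsilon)\}\big]\le-c .$$

Indeed, the integrand is nonpositive, and $f$ is bounded below near zero. Gaussian integration by parts gives $\mathrm E[G\sigma T(R)]=\tau\mathrm E[(1-R^2)T(R)]$. Since $\sigma=1+\tau G$, this reads

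$$\alpha_1=\tau\,\mathrm E[(1-R^2-G^2)T(R)]. \tag{2.4}$$

The functions $T(y)$ and $y^2T(y)$ are bounded and Lipschitz. Replacing $R$ by the fitted residual therefore changes these expectations by $o_p(1)$. The averages of $T(R_i)Z_i$, $T(R_i)Z_iZ_i^\top$ and $(1-R_i^2)T(R_i)$ have sampling errors $O_p(m/\sqrt n)=o_p(1)$. Since $Me=e+o_p(1)$, we get $\hat t=\alpha_1e+o_p(1)$. By (2.4), the denominator in (2.2) is $\alpha_1/\tau+o_p(1)$. □

The next lemma is the main calculation. For use in Section 4, it allows $\sigma=\sigma_0+\theta^\top Z$ with $\sigma_0\in\{0,1\}$. Let $g$ be the density of $\sigma$. If $q=1$, put $\eta=\epsilon$. If $q=2$, put $\eta=(\epsilon,1)^\top+\upsilon$, for a fixed vector $\upsilon$ with $|\upsilon|\le1/2$.

**Lemma 2.5.** *Assume Condition 2.3 and $\tau\in[c,C]$. Let $U$ be a $q\times d$ matrix with $|U|\le h$, where $1/n\le h\le1/2$, and let $\xi=\psi((\sigma\eta+UZ)/h)Z^\top$. Then*

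$$|\mathrm E\xi-AU\Gamma|\le C(|U|^2/h+h^{3/2}),\qquad
\Gamma=g(0)\{I-ee^\top+\sigma_0^2\tau^{-2}ee^\top\}. \tag{2.5}$$

*Here $A$ is symmetric, does not depend on $U$ or $h$, and has spectrum in $[c,C]$. Moreover,*

$$\mathrm E\langle\xi,w\rangle^2\le Ch\ell|w|^2,\qquad \mathrm E|\xi|^2\le Cdh\ell,\qquad\mathrm E|\xi|^4\le Cd^2h\ell. \tag{2.6}$$

*Proof.* Put $\Phi(t,x)=\mathrm E\psi(t\eta+x)$. We first show that

$$|\partial_x^k\Phi(t,x)|\le C\frac{1+|x|^2}{1+t^2},\qquad k=0,1,2. \tag{2.7}$$

For $q=2$, this follows from $|\partial^k\psi(w)|\le C/(1+w_2^2)$ and $\eta_2\ge1/2$. For $q=1$ it is clear when $|t|\le1$. When $|t|>1$, use $\int\psi^{(k)}=0$ to write

$$\partial_x^k\Phi(t,x)=\frac1{|t|}\int\psi^{(k)}(y)\Big\{f\Big(\frac{y-x}t\Big)-f\Big(\frac{-x}t\Big)\Big\}dy=O(t^{-2}).$$

Since $\psi$ is odd, $\int\Phi(t,0)\,dt=0$. Define $A=\int\partial_x\Phi(t,0)\,dt$. For $q=1$,

$$A=\lim_{S\to\infty}\int_{-S}^S\mathrm E\psi'(t\epsilon)\,dt=\lim_{S\to\infty}2S\,\mathrm Ee^{-S^2\epsilon^2/2}=2\sqrt{2\pi}f(0).$$

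For $q=2$, direct integration gives

$$A=\sqrt{2\pi}\,\mathrm E\frac{|\eta|^2I-\eta\eta^\top}{|\eta|^3},\qquad
z^\top Az=\sqrt{2\pi}\,\mathrm E\frac{(z_1\eta_2-z_2\eta_1)^2}{|\eta|^3}\asymp|z|^2 .$$

The lower bound holds because $f$ is bounded below on an interval.

Given $\sigma=y$, the vector $Z$ is normal with mean $(y-\sigma_0)e/\tau$ and covariance $I-ee^\top$. Hence, for unit $w$ and each fixed $p$,

$$\mathrm E(|w^\top Z|^p\mid\sigma=y)+d^{-p/2}\mathrm E(|Z|^p\mid\sigma=y)\le C_p(1+|y|^p). \tag{2.8}$$

Let $G_1(y)=g(y)\mathrm E(Z\mid\sigma=y)$ and $G_2(y)=g(y)\mathrm E(ZZ^\top\mid\sigma=y)$. Both are bounded and Lipschitz in operator norm, hence Hölder of order $1/2$. Also $G_2(0)=\Gamma$.

Expand $\mathrm E\xi=\mathrm E[\Phi(\sigma/h,UZ/h)Z^\top]$ in the second argument of $\Phi$. By (2.7), the constant and linear terms are

$$h\int\Phi(t,0)\{G_1(ht)-G_1(0)\}^\top dt=O(h^{3/2}),$$

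$$\int\partial_x\Phi(t,0)UG_2(ht)\,dt=AU\Gamma+O(h^{1/2}|U|).$$

Applied to a unit vector $w$, the remainder has norm at most

$$Ch^{-2}\,\mathrm E\frac{(1+|UZ|^2/h^2)\,|UZ|^2\,|w^\top Z|}{1+\sigma^2/h^2}\le C|U|^2/h,$$

by (2.8). There are at most two rows, so (2.5) follows.

The conditional mean of $|\psi((\sigma\eta+UZ)/h)|^2$ given $Z$ is at most $C\min(1,h/|\sigma|)$ if $q=1$. It is at most $C(1+|UZ|^2/h^2)/(1+\sigma^2/h^2)$ if $q=2$. Integrating with (2.8) produces the factor $h\log(1/h)$ in the first case and $h$ in the second. Together with $|\psi|\le1$, this proves (2.6). □

Let $U_j$ have first row $(\beta-\hat\beta_j)^\top$ and, if $q=2$, second row $(\hat\theta_j-\theta)^\top$. With $\sigma_0=1$ and $\upsilon=0$, we have $W=\sigma\eta+U_jZ$.

**Lemma 2.6.** *Suppose that the nonzero eigenvalues of $M$ lie in $[1/2,2]$. There are constants $\rho,\gamma,\kappa\in(0,1/2)$ such that the following holds for $h_0=\kappa^4$ and all sufficiently large $\Lambda$. If*

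$$|U_0|\le\kappa h_0/2,\qquad|U_0(I-\Pi)|\le\kappa^2\Lambda r/2,$$

*then $|U_J|\le\Lambda r$ with probability at least $1-C/(\Lambda^2d)$.*

*Proof.* We may assume $J\ge1$, so that $h_J\ge\Lambda r/2$. Write (2.3) as

$$U_{j+1}=U_j-\rho(AU_j\Gamma+R_j+\Xi_j)M,$$

where $R_j$ is the remainder in (2.5) and $\Xi_j$ is the sampling error. The component $U_j(I-\Pi)$ does not change. Put $\tilde U_j=U_j(M^+)^{1/2}$, where $M^+$ is the pseudoinverse.

On matrices with rows in $\mathcal V$, the map $\tilde U\mapsto A\tilde UM^{1/2}\Gamma M^{1/2}$ is symmetric with spectrum in $[c,C]$. For a small constant $\rho$ and $\gamma=c\rho/2$, it follows that

$$|\tilde U_{j+1}|\le(1-2\gamma)|\tilde U_j|+C\{|U_0(I-\Pi)|+|R_j|+|\Xi_j|\}. \tag{2.9}$$

We prove $|\tilde U_j|\le\kappa h_j$ by induction. It holds for $j=0$. At step $j$ it implies $|U_j|\le2\kappa h_j$, and hence $|R_j|\le C\kappa^2h_j$. If also $|\Xi_j|\le\kappa^2h_j$, the last term of (2.9) is at most $C\kappa^2h_j$. For small $\kappa$ this is at most $\gamma\kappa h_j$, which closes the induction.

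It remains to bound $\Xi_j$. We have $n_jh_j\ge c\Lambda d\ell\sqrt{h_j/(\Lambda r)}$. Conditionally on earlier batches, apply Lemma 2.2 and (2.6) with $D=d$ and $v=Ch_j\ell$. For large $\Lambda$ this gives

$$\mathrm P(|\Xi_j|>\kappa^2h_j)\le\frac C{\Lambda^2d}\,\frac{\Lambda r}{h_j}.$$

Summing the geometric series proves the claim. If $\theta$ is known, the second row stays zero, and the argument applies to the first row with $A_{11}$ in place of $A$. □

**Theorem 2.7.** *Under Conditions 2.1–2.4, the constants in (2.3) can be chosen so that, with high probability,*

$$\|\hat\beta_J-\beta\|_\Sigma^2\le C(\ell/n)^{2s/(s+2)},\qquad
\|\hat\beta_J-\beta\|^2\le C(\ell/n)^{2(2b-1)/(s+2)}.$$

*Proof.* Lemmas 2.3 and 2.4 verify the hypotheses of Lemma 2.6 with high probability, for a large constant $\Lambda$. Since $d\to\infty$, the first bound follows. For the second, $\hat\beta_J-(I-Q)\beta$ lies in $\mathcal V$, so Lemma 2.3 gives

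$$\|\hat\beta_J-\beta\|\le Cm^{a/2}(\|\hat\beta_J-\beta\|_\Sigma+\|Q\beta\|_\Sigma)+\|Q\beta\|\le Cm^{1/2-b}. \qquad\square$$

We now show that these rates, including the logarithm, cannot be improved.

**Theorem 2.8.** *For every $\alpha<1$ there is $c_\alpha>0$ such that, for all large $n$ and every estimator $\hat\beta$,*

$$\sup_{\mathcal P}\mathrm P\big\{\|\hat\beta-\beta\|_\Sigma^2\ge c_\alpha(\ell/n)^{2s/(s+2)}\big\}\ge\alpha .$$

*The same holds for $\|\hat\beta-\beta\|^2$ with the rate $(\ell/n)^{2(2b-1)/(s+2)}$. Both bounds remain valid if $\Sigma$ and the error law are known.*

*Proof.* **Step 1: reduction to an entropy bound.** Take $\lambda_j=j^{-a}$ and $\epsilon\sim N(0,1)$, and put $Z_{ij}=\lambda_j^{-1/2}\langle X_i,\phi_j\rangle$. By the Varshamov–Gilbert lemma [17], there are at least $2^{m/8}$ sign vectors $\omega$ of length $m$ at pairwise Hamming distance at least $m/8$. Draw $\omega$ uniformly from them, and set

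$$\beta_\omega=\delta m^{-1/2}\sum_{j=m+1}^{2m}\omega_j\lambda_j^{-1/2}\phi_j,\qquad\delta=c_1r .$$

For small $c_1$, these slopes satisfy Condition 2.2. Their squared distances are at least $\delta^2/2$ in $\|\cdot\|_\Sigma$ and at least $m^a\delta^2/2$ in $L^2$.

The scale will depend only on a collection $\mathcal Z$ of scores outside this block. Write $Y_i=D_i+N_i$, with $D_i=\langle X_i,\beta_\omega\rangle$ and $N_i=\sigma_i\epsilon_i$. Then $D\sim N(0,\delta^2I_n)$ is independent of $(N,\mathcal Z)$. Let $H$ denote differential entropy given the value of $\mathcal Z$. The information in the data about $\omega$, given that value, is at most

$$\mathcal I=H(D+N)-H(N).$$

For any event $\mathcal E$ determined by $\mathcal Z$, Fano's inequality [17] bounds the probability of identifying $\omega$ by

$$\mathrm P(\mathcal E^c)+\frac{\mathrm E(\mathcal I1_{\mathcal E})+\log2}{(m/8)\log2}.$$

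Since $n\delta/\ell=c_1m$, it suffices to find $\mathcal E$ with $\mathrm P(\mathcal E)\to1$ and

$$\mathrm E(\mathcal I1_{\mathcal E})\le Cn\delta/\ell+o(m), \tag{2.10}$$

where $C$ does not depend on $c_1$.

If $\ell=1$, take $\theta=\phi_1$. Since $\int\log(1+\delta^2/y^2)\,dy=2\pi\delta$,

$$\mathrm E\mathcal I=\tfrac n2\mathrm E\log(1+\delta^2/\sigma^2)\le Cn\delta. \tag{2.11}$$

From now on assume that $b'<b$ and $\ell=\log n$.

**Step 2: a prior that hides the hyperplane.** For a small fixed $\varepsilon>0$, put $\Delta=\delta n^\varepsilon$ and $k=\lceil mn^{4\varepsilon}\rceil$. Independently of $\omega$, draw

$$\theta=\phi_1+\sum_{j=k+1}^{2k}\zeta_j\lambda_j^{-1/2}\phi_j,\qquad\zeta\sim N(0,\Delta^2I_k/k).$$

Let $s'=a+2b'-1<s$. Then $\Delta k^{s'/2}\le Cm^{-(s-s')/2}n^{\varepsilon(1+2s')}$, which is polynomially small for a suitable $\varepsilon=\varepsilon(a,b,b')$. As $\max_j|\zeta_j|\le\Delta k^{-1/2}\log n$ with probability tending to one, Condition 2.2 holds with prior probability tending to one.

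Write $x_i=1+Z_{i1}$ and $V_i=(Z_{ij})_{k<j\le2k}$, so that $\sigma_i=x_i+V_i^\top\zeta$. Let $\mathcal Z=(x_i,V_i)_{i\le n}$. Put $\bar\Delta=\Delta\log n$ and $S=\{i:|x_i|\le\bar\Delta\}$, and let $\Pi_S$ project onto the span of $(V_i)_{i\in S}$. Define $\mathcal E$ by

$$|S|\le n\bar\Delta,\qquad k/2\le|V_i|^2\le2k\ \text{ for all }i,\qquad|\Pi_SV_i|^2\le2n\bar\Delta\ \text{ for }i\notin S.$$

Here $n\bar\Delta=c_1mn^\varepsilon\log^2n$. Binomial and chi-square tail bounds give $\mathrm P(\mathcal E)\to1$. On $\mathcal E$, for $i\notin S$ and large $n$,

$$\nu_i^2:=\Delta^2|\Pi_SV_i|^2/k\le\delta^2. \tag{2.12}$$

Fix $\mathcal Z$ in $\mathcal E$ and reveal $\zeta'=(I-\Pi_S)\zeta$. Since $D$ is independent of $(N,\zeta')$, we have $\mathcal I\le H(D+N\mid\zeta')-H(N\mid\zeta')$. The vector $N_S$ is independent of $\zeta'$. Subadditivity and the chain rule therefore give

$$\mathcal I\le\mathcal K+\sum_{i\notin S}\{H(D_i+N_i\mid\zeta')-H(N_i\mid\zeta)\}+\sum_{i\in S}\{H(D_i+N_i)-H(N_i)\}, \tag{2.13}$$

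where $\mathcal K$ is the Kullback–Leibler divergence of the law of $N_S$ from the product of its marginals.

By data processing, $\mathcal K$ is at most the corresponding divergence for the Gaussian vector $\sigma_S$. That divergence equals $\frac12\sum_{i\in S}\log(|V_i|^2/d_i^2)$, where $d_i$ is the distance of $V_i$ from the span of its predecessors in $S$. Its terms are nonnegative. With $j$ predecessors, $d_i^2\sim\chi^2_{k-j}$, and Jensen's inequality bounds the mean of the logarithm by $\log\{k/(k-j-2)\}$. Thus

$$\mathrm E(\mathcal K1_{\mathcal E})\le C(n\bar\Delta)^2/k=o(m).$$

**Step 3: observations outside $S$.** We use the inequality $-\mathrm E\log|1+xG|\le C\min(1,x^2)$. For $|x|\ge1/4$, it holds because $1+xG$ has a bounded density. For smaller $x$, the left side equals $-\frac12\mathrm E\log|1-x^2G^2|$, and the density of $xG$ is at most $Cx^2$ on $\{1/2\le|y|\le2\}$.

Given $\zeta'$, the scale $\sigma_i$ is normal with mean $\bar\sigma_i=x_i+V_i^\top\zeta'$ and variance $\nu_i^2$. By the Gaussian maximum entropy bound and (2.12), the $i$th term of the first sum in (2.13) is at most

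$$\tfrac12\mathrm E\log\frac{\bar\sigma_i^2+2\delta^2}{\sigma_i^2}\le C\,\mathrm E\log(1+\delta^2/\bar\sigma_i^2)\le C\delta^2/x_i^2+n^{-2}.$$

For the last inequality, $\bar\sigma_i$ is normal with mean $x_i$ and variance in $[\Delta^2/4,2\Delta^2]$. Its density on $\{|y|\le|x_i|/2\}$ is thus at most $\Delta^{-1}e^{-(\log n)^2/16}$. Since $\mathrm E(x_i^{-2}1_{|x_i|>\bar\Delta})\le1/\bar\Delta$, this sum contributes at most $Cn\delta^2/\bar\Delta+1/n=o(m)$ to (2.10).

**Step 4: observations in $S$.** Let $g_i$ be the normal density of $\sigma_i$ given $\mathcal Z$, and let $\varphi_w$ be the $N(0,w)$ density. For $0<v\le\delta^2$, the variable $N_i+\sqrt vG$ has density $p_v(y)=\int g_i(u)\varphi_{u^2+v}(y)\,du$. De Bruijn's identity [18] gives

$$H(D_i+N_i)-H(N_i)=\frac12\int_0^{\delta^2}\!\int\frac{p_v'(y)^2}{p_v(y)}\,dy\,dv. \tag{2.14}$$

There is no boundary term, since $0\le H(N_i+\sqrt vG)-H(N_i)\le\frac12\mathrm E\log(1+v/\sigma_i^2)\to0$ as $v\to0$.

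Put $y_0=\delta n^{\varepsilon/4}$ and $y_1=\delta n^{\varepsilon/2}$. Split $p_v=p+\tilde p$ according to $|u|\le y_1$ or $|u|>y_1$. By Cauchy–Schwarz, $p_v'^2/p_v\le p'^2/p+\tilde p'^2/\tilde p$, and

$$\int\tilde p'^2/\tilde p\le\int_{|u|>y_1}g_i(u)u^{-2}\,du\le C/(\Delta y_1).$$

On $|u|\le y_1$ we have $g_i(u)\asymp g_i(0)$, because $|x_i|y_1/\Delta^2\le n^{-\varepsilon/2}\log n$. Integrating $|\varphi_w'(y)|\le C/(w+y^2)$ over this range gives

$$|p'(y)|\le Cg_i(0)(v+y^2)^{-1/2}.$$

For $|y|\le y_0$, the range $y_0\le u\le y_1$ alone gives

$$p(y)\ge cg_i(0)\log(y_1/y_0)\ge cg_i(0)\log n .$$

This is the source of the logarithm. The last two displays yield

$$\int_{|y|\le y_0}p'^2/p\le Cg_i(0)/(\sqrt v\log n).$$

Next, $\int_{|y|>y_0}\varphi_w'^2/\varphi_w\le\min(1/w,3/y_0^2)$. Cauchy–Schwarz then gives

$$\int_{|y|>y_0}p'^2/p\le Cg_i(0)\int\frac{du}{u^2+y_0^2}\le Cg_i(0)/y_0 .$$

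Consequently (2.14) is at most $Cg_i(0)\delta/\log n+C\delta^2/(\Delta y_1)$.

Finally, $\mathrm Eg_i(0)$ is the unconditional density of $\sigma_i$ at zero, which is at most $(2\pi)^{-1/2}$. On $\mathcal E$ we also have $|S|\delta^2/(\Delta y_1)\le n^{1-\varepsilon/2}\delta\log n=o(m)$. The last sum in (2.13) thus contributes at most $Cn\delta/\log n+o(m)$. This proves (2.10), and the theorem follows by taking $c_1$ small. □

The refinement is necessary: the next theorem shows that SLAD cannot gain more than logarithms. Here $K$ is any symmetric density with a finite first moment that is bounded below near zero, and constants may depend on $K$.

**Theorem 2.9.** *Assume Conditions 2.1–2.3. Let $0<h\le1$ and $1\le k\le n$ be nonrandom. Let $\mathcal W$ be a $k$-dimensional subspace, either fixed or computed from independent curves. For large $n$, any SLAD minimizer $\check\beta$ over $\mathcal W$ satisfies, with probability at least $c$,*

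$$\|\check\beta-\beta\|_\Sigma^2\ge c\Big\{\inf_{u\in\mathcal W}\|u-\beta\|_\Sigma^2+\frac k{n\log^2n}\Big\}.$$

*For some member of $\mathcal P$, its MSPE is therefore at least $c(n\log^2n)^{-s/(s+1)}$ with probability at least $c$.*

*Proof.* Condition on $\mathcal W$, and let $\beta_*$ attain the infimum. We may assume that $\|\beta_*-\beta\|_\Sigma$ is below a small constant, since otherwise the claim is immediate. Use $\Sigma$-orthonormal coordinates $Z_i\sim N(0,I_k)$ on $\mathcal W$, and put

$$e_i=Y_i-\langle X_i,\beta_*\rangle,\qquad F(u)=\operatorname{avg}L_h(e_i-u^\top Z_i),\qquad w=-\nabla F(0),\qquad\varsigma^2=\mathrm E|w|^2.$$

On an event of probability at least $c$ determined by $X_i$, we have $|Z_i|^2\ge ck$, and $e_i$ falls above $c$ and below $-c$ with conditional probability at least $1/4$ each. There $\operatorname{Var}(L_h'(e_i)\mid X_i)\ge c$, so $\varsigma^2\ge ck/n$. Since $|L_h'|\le1$, also $\mathrm E|w|^4\le C\varsigma^4$. The Paley–Zygmund inequality gives $\mathrm P(|w|\ge\varsigma/2)\ge c$.

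Let $t=c_2/\log n$, and let $w_{-i}$ be $w$ without its $i$th summand. Then $|tw^\top Z_i|\le d_i$, where $d_i=t(|w_{-i}^\top Z_i|+|Z_i|^2/n)$ does not involve $\epsilon_i$. By convexity,

$$F(tw)\le F(0)-t|w|^2+\operatorname{avg}B_i,\qquad B_i=d_i\{L_h'(e_i+d_i)-L_h'(e_i-d_i)\}.$$

The expression in braces has Lebesgue integral $4d_i$ in $e_i$, and $e_i$ has conditional density at most $C/|\sigma_i|$. So the mean of $B_i$ over $\epsilon_i$ is at most $C\min(d_i,d_i^2/|\sigma_i|)$. As in (2.8), $\mathrm E(d_i^2\mid\sigma_i=y)\le Ct^2\varsigma^2(1+y^4)$. Integrating over $y$ gives

$$\mathrm EB_i\le Ct^2\varsigma^2\log n=Cc_2t\varsigma^2 .$$

For small $c_2$, Markov's inequality shows that, with probability at least $c$, both $|w|\ge\varsigma/2$ and $F(tw)\le F(0)-t|w|^2/2$ hold. But $F(u)\ge F(0)-|w||u|$ for every $u$. Any minimizer therefore has $|u|\ge t\varsigma/4$, and Pythagoras' theorem proves the first claim.

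For the second, take $\beta=c_3k^{-(s+1)/2}\sum_{j\le2k}\pm\lambda_j^{-1/2}\phi_j$ with random signs and small $c_3$. Its squared distance from $\mathcal W$ has mean at least $c_3^2k^{-s}$ and never exceeds $2c_3^2k^{-s}$. For some choice of signs, this squared distance is thus at least $c_3^2k^{-s}/2$ with probability at least $1/3$. Finally, $k^{-s}+k/(n\log^2n)\ge(n\log^2n)^{-s/(s+1)}$. □

## 3. Algorithm

**Algorithm 1.** *Input:* the sample, $m$, $q$, and the constants $\rho,\gamma,h_0,\Lambda$.

1. Compute $m$ principal components from the first part.
2. Compute the SLAD estimator from the second part.
3. If $q=2$ and $\theta$ is unknown, compute (2.2) from the third part.
4. While $h_j>\Lambda r$, read $n_j$ new observations, apply (2.3) once, and multiply the bandwidth by $1-\gamma$.

*Output:* $\hat\beta_J$.

The only optimization problem is the convex one in Step 2. Once the scores are available, Step 4 reads each observation at most once and costs $O(nm)$ operations. The batch sizes grow geometrically as the bandwidth falls. Equal batches would lose a factor $\log n$ in sample size.

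## 4. Application

### 4.1. The linear heteroscedastic design of He et al.

Continue the 50-term series for $X$ in [1] to infinity, so that $X$ is Brownian motion and $a=2$. Their case (B) has $\beta=\phi_1+3\phi_2$ and $\theta=0.37\beta$. With any of their four error laws, including the Cauchy law and the asymmetric mixture, Conditions 2.1–2.4 hold for $b=b'=7/2$ and a suitable $c_0$.

Theorem 2.7 gives an MSPE of $O_p(n^{-8/5})$, with unknown covariance. By Theorem 2.9, sample-split SLAD has MSPE at least $c/(n\log^2n)$ with probability bounded away from zero.

This comparison is asymptotic. In that design the hyperplane is about three standard deviations from the mean of $\sigma$, and $g(0)\approx0.013$. We do not claim an improvement at the sample sizes simulated in [1].

### 4.2. Regression with rank-one noise

The model of [11] is

$$Y=\beta^\top Z+(\theta^\top Z)\epsilon,\qquad Z\sim N(0,I_d),\quad\epsilon\sim N(0,1)\text{ independent of }Z,$$

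with $\beta\in\mathbb R^d$ and $\theta\ne0$ unknown.

**Theorem 4.1.** *Let $n\ge2d$ and $\mathcal R=|\theta|^2(1/n+d^2/n^2)$. For each $\alpha>0$, a polynomial-time estimator satisfies $|\hat\beta-\beta|^2\le C_\alpha\mathcal R$ with probability at least $1-\alpha$. Conversely, even if $\theta$ is known, every estimator has $|\hat\beta-\beta|^2\ge c\mathcal R$ with probability at least $1/3$ for some $\beta$. The constant $c$ is absolute, and $C_\alpha$ depends only on $\alpha$.*

*Proof.* We have $\mathrm E|\operatorname{avg}Z_i(\theta^\top Z_i)\epsilon_i|^2=|\theta|^2(d+2)/n$. With the standard bound on the least singular value [16], least squares has squared error at most $C_\alpha|\theta|^2d/n$ with probability at least $1-\alpha$. This suffices when $n\le C_1d$. So assume $n>C_1d$ for a large $C_1$, and use a fresh batch of size proportional to $n$ for each step below.

Compute least squares, and divide all responses by the root mean squared residual. After this rescaling, the initial slope error and $|\tau-1|$ are as small as we wish, with probability as close to one as we wish. Next,

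$$\mathrm E\{T(\sigma\epsilon)(ZZ^\top-I)\}=\mathrm E\{(G^2-1)(1+\tau^2G^2)^{-1/2}\}\,ee^\top ,$$

and the coefficient is at most $-c$. The empirical version, with fitted residuals, is close in operator norm by the Lipschitz property of $T$ and the usual net argument [16]. Its bottom unit eigenvector is therefore close to $\pm\theta$. The sign is immaterial because $\epsilon$ is symmetric. We may thus assume $|U_0|\le\kappa h_0/2$.

Run (2.3) with $q=2$, $M=I$, $r=d/n$ and $W_2=\hat\theta_j^\top Z$. Decompose $U_j=U_j^\perp+\upsilon_j\theta^\top$ with $U_j^\perp\theta=0$. Then

$$W=\sigma\{(\epsilon,1)^\top+\upsilon_j\}+U_j^\perp Z .$$

Lemma 2.5 applies with $\sigma_0=0$ and $\Gamma=g(0)(I-ee^\top)$, as long as $|\upsilon_j|\le1/2$. The induction in Lemma 2.6 then gives $|U_j^\perp|\le\kappa h_j$. Since $\Gamma e=0$, it also gives $|\upsilon_{j+1}-\upsilon_j|\le C\kappa^2h_j$. These increments sum to at most $C\kappa^2h_0/\gamma$, so $|\upsilon_j|\le1/2$ is maintained.

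Hence, with probability at least $1-C/\Lambda^2$, the vector $\beta-\hat\beta_J$ lies within $C\Lambda d/n$ of the line spanned by $\hat e=\hat\theta_J/|\hat\theta_J|$. On a last batch, set

$$\hat\beta=\hat\beta_J+\hat e\operatorname{avg}\{(Y_i-\hat\beta_J^\top Z_i)\,\hat e^\top Z_i\}.$$

The average is unbiased for $\hat e^\top(\beta-\hat\beta_J)$ and has variance at most $C/n$. Taking $\Lambda$ large and undoing the rescaling proves the upper bound.

For the lower bound, let $|\theta|=1$ by scaling. The slopes $0$ and $c_1\theta/\sqrt n$ give Kullback–Leibler divergence $c_1^2/2$, which yields the term $1/n$. This suffices for bounded $d$. For large $d$, use Step 1 of the proof of Theorem 2.8, with a packing of $\theta^\perp$ of radius $\delta=c_1d/n$. By (2.11), the information is at most $Cc_1d$, and Fano's inequality yields the term $d^2/n^2$. □

## 5. Concluding Remarks

Under Conditions 2.1–2.4, a linear scale that crosses zero changes the prediction exponent of the FLM from $s/(s+1)$ to $2s/(s+2)$. The whole polynomial gain is available without estimating the scale. Locating the hyperplane saves one further logarithm. When the hyperplane is unknown, this saving is possible exactly when $b'\ge b$.

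The estimator uses the class parameters, and the bounds are in probability. We have not treated (i) adaptation to unknown smoothness; (ii) non-Gaussian or discretely observed curves; or (iii) optimality for $b>(3a+1)/2$ with unknown covariance. No numerical experiments are reported.

## References

[1] Y. He, P. Yu, J. Shi and W. Xuan, *Smoothed least absolute deviation estimation in functional linear model*, Hacet. J. Math. Stat. **54** (3), 1107–1127, 2025.

[2] T.T. Cai and P. Hall, *Prediction in functional linear regression*, Ann. Stat. **34**, 2159–2179, 2006.

[3] P. Hall and J.L. Horowitz, *Methodology and convergence rates for functional linear regression*, Ann. Stat. **35**, 70–91, 2007.

[4] T.T. Cai and M. Yuan, *Minimax and adaptive prediction for functional linear regression*, J. Amer. Statist. Assoc. **107**, 1201–1216, 2012.

[5] K. Kato, *Estimation in functional linear quantile regression*, Ann. Stat. **40**, 3108–3136, 2012.

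[6] M. Fernandes, E. Guerre and E. Horta, *Smoothing quantile regressions*, J. Bus. Econ. Stat. **39**, 338–357, 2021.

[7] X. He, X. Pan, K.M. Tan and W.X. Zhou, *Smoothed quantile regression with large-scale inference*, J. Econom. **232**, 367–388, 2023.

[8] R. Koenker and G. Bassett, *Robust tests for heteroscedasticity based on regression quantiles*, Econometrica **50**, 43–61, 1982.

[9] I.A. Ibragimov and R.Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

[10] A. Sarantsev, *Fast convergence for weighted least squares estimates*, arXiv:2605.00198, 2026.

[11] D. Baby, A. Das, D. Nagaraj and P. Netrapalli, *Near optimal heteroscedastic regression with symbiotic learning*, COLT 2023, arXiv:2306.14288.

[12] S. Compton and T. Schramm, *Algorithms for adaptive and heteroskedastic linear regression at the computational threshold*, arXiv:2608.18402, 2026.

[13] W. Yao and L. Li, *A new regression model: modal linear regression*, Scand. J. Stat. **41**, 656–671, 2014.

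[14] M.-F. Balcan, A. Broder and T. Zhang, *Margin based active learning*, COLT 2007, 35–50.

[15] A. Caponnetto and E. De Vito, *Optimal rates for the regularized least-squares algorithm*, Found. Comput. Math. **7**, 331–368, 2007.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[18] T.M. Cover and J.A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
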